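# Paying for Colors with Overlap: An (11/8 + ε)-Approximation for Chromatic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In Chromatic Correlation Clustering (CCC), each pair of vertices is either dissimilar or carries one of $L$ colors. The task is to form colored clusters that contradict as few pairs as possible. Shihab, Akter and Sharma state a $2.06$-approximation, and the best published ratio is $18/11+\varepsilon\approx1.64$, due to Lee, Fan and Lee.

We show that every solution of the chromatic cluster LP can be rounded at a loss of $11/8=1.375$. This gives an $(11/8+\varepsilon)$-approximation for any number of colors and places the integrality gap of that LP in $[4/3,11/8]$. The rounding also applies to weighted instances with probability constraints, where the known factor was $2$. It selects vertices without reading edge colors, and charges every color mismatch to LP mass that already joins a pair in the wrong color. The proof needs no computer assistance.

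## 1 Introduction

Correlation Clustering (CC) asks for a partition of a complete signed graph with few disagreements [5]. Its chromatic version [6] distinguishes several kinds of similarity and makes each cluster commit to one of them.

Shihab, Akter and Sharma [16] attribute the added difficulty to *neutral* edges, whose color differs from that of the cluster being formed. They state a $2.06$-approximation based on the standard metric LP. That LP has gap at least $2$ even for one color [8]. The stronger chromatic cluster LP [1, 15] has led to the ratio $18/11+\varepsilon$ [15]. For one color, the gap of the cluster LP is now known to be exactly $4/3$ [4]. This suggests a question.

> *How much of the distance between $4/3$ and $1.64$ is really caused by colors?*

We show that it is at most $1/24$.

**Theorem 1.1.** Given a feasible solution $\mu$ of the chromatic cluster LP, one can compute, in expected polynomial time, a colored clustering of expected cost at most $\frac{11}{8}\mathrm{LP}(\mu)$. This holds for every $L$, and also for weighted instances with probability constraints.

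**Corollary 1.2.** For every fixed $\varepsilon>0$, CCC has a randomized polynomial-time $(11/8+\varepsilon)$-approximation.

The proof has three steps.

First, we run a cluster-sampling process for a limited time (Section 4). Each surviving colored edge keeps a budget with two parts. One depends only on its colorblind distance. The other is proportional to its *overlap*, the LP mass joining its endpoints in a wrong color.

Second, we finish with a pivot rule that uses only colorblind distances to select vertices, and assigns colors afterwards (Section 5).

Third, we split the analysis of each triple in the same way (Section 6). The distance budgets pay for the cost that would arise if colors never conflicted. The overlap budgets, with a small reserve from long edges, pay for all conflicts.

## 2 Related Work

Bonchi et al. [6] introduced CCC. The ratios $4$, $3$, $2.5$ and $2.15$ were obtained in [3], [14], [17] and [11]. Abbasi et al. [1] used the chromatic cluster LP to get $2+\varepsilon$, also for weighted instances. Lee, Fan and Lee [15] used it to get $18/11+\varepsilon$.

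We use no result of [16]. Its coupling inequality $\sum_c x^c_{uv}\ge L-1$ follows by summing the standard constraints $x^c_{uv}\ge x^c_u$, so it does not strengthen the metric LP.

For CC, Chawla et al. [9] round the metric LP within $2.06$. Cao et al. [7] introduced the cluster LP, rounded it within $1.485$, and proved the lower bound $4/3$ on its gap. García-Soriano and Schohn [12] reached $1.3865$. Azizeddin and Kipouridis [4] reached $4/3$, and went slightly below it with an SDP. The last two analyses are computer-assisted and treat one color.

Several of our tools come from earlier work:

- Triple-based pivot analysis is from [2].
- Cluster sampling is from [13, 10], and edge budgets are from [7].
- Charging triples against a variance is from [12], following [7].
- Stopping the sampling at a Poisson time and then pivoting with one shared threshold is from [4].

Our contribution is the overlap budget, the coloring rule, and the proof that the former pays for the latter.

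## 3 Preliminaries

### 3.1 Chromatic Correlation Clustering

An instance is a map $\varphi:\binom V2\to\mathcal L\cup\{\gamma\}$ with $|\mathcal L|=L$. A solution partitions $V$ and gives each cluster a color from $\mathcal L$. A *colored* edge costs $1$ unless it lies inside a cluster of its own color. A $\gamma$-edge costs $1$ if it lies inside a cluster.

In a *weighted* instance, each pair has a probability distribution on $\mathcal L\cup\{\gamma\}$. Costs and LP values are expectations over these labels. We treat unweighted instances until Section 7.

### 3.2 The Chromatic Cluster LP

There is a variable $\mu_{S,c}\ge0$ for each nonempty $S\subseteq V$ and each color $c$, subject to $\sum_{S\ni u}\sum_c\mu_{S,c}=1$ for every $u$. Put
$$y^c_u=\sum_{S\ni u}\mu_{S,c},\qquad y^c_{uv}=\sum_{S\ni u,v}\mu_{S,c},\qquad y_{uv}=\sum_c y^c_{uv},\qquad x_{uv}=1-y_{uv}.$$
The *overlap* of a colored edge is $q_{uv}=y_{uv}-y_{uv}^{\varphi(uv)}$. The objective is
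$$\mathrm{LP}(\mu)=\sum_{\varphi(uv)\ne\gamma}(x_{uv}+q_{uv})+\sum_{\varphi(uv)=\gamma}y_{uv}.$$

Corollary 1.2 follows from Theorem 1.1 and the following known result.

**Theorem 3.1** ([1]; see also [15]). For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm computes, for a given CCC instance, a feasible $\mu$ of polynomial support and expected value at most $(1+\varepsilon)\mathrm{OPT}$.

### 3.3 Triples

Number the edges of a triple $1,2,3$, and let $\{i,j,k\}=\{1,2,3\}$. Let $t^c$ be the mass of color-$c$ sets containing all three vertices, and let $t=\sum_c t^c$. Every vertex has total mass $1$, so
$$y_j+y_k-1\le t\le y_i,\qquad q_i\ge t-t^{\varphi(i)}\quad\text{for colored } i. \tag{1}$$
In particular, $x$ satisfies the triangle inequality. We write $a_+=\max\{a,0\}$.

## 4 The Overlap Decomposition

**Phase 1.** Let $\lambda=1.075$. During the time interval $[0,\lambda]$, each pair $(S,c)$ arrives according to an independent Poisson process of rate $\mu_{S,c}$. When it arrives, the unclustered vertices of $S$ become a cluster of color $c$.

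Define
$$\beta(x)=\begin{cases}\frac52x^2+\frac{x}{10},&x\le\frac14,\\ \max\{3x^2-\frac1{120},\ 3x-\frac34\},&\frac14<x\le\frac12,\\ 4x-\frac54,&x>\frac12,\end{cases}\qquad \pi(y)=\begin{cases}\frac72y-3y^2,&y\le\frac12,\\ 1,&y>\frac12,\end{cases}$$
and $\kappa(x)=\min\{4,2+4x\}$. An edge whose endpoints both survive Phase 1 receives the budget
$$b=\beta(x)+\kappa(x)\,q\quad\text{if it is colored},\qquad b=2\pi(y)\quad\text{if it is a $\gamma$-edge}.$$

**Lemma 4.1.** The expected cost of the edges decided in Phase 1, plus the expected total budget of the surviving edges, is at most $\frac{11}8\mathrm{LP}(\mu)$.

*Proof.* The sets meeting an edge have total mass $1+x$. The edge therefore survives with probability $1/R$, where $R=R(x)=e^{\lambda(1+x)}$. If it is decided, its expected cost $c_0$ is $(2x+q)/(1+x)$ for a colored edge and $y/(1+x)$ for a $\gamma$-edge.

Writing $\mathrm{lp}$ for its LP cost, we need $b\le c_0+(\frac{11}8\mathrm{lp}-c_0)R$. The right side equals $\beta^*+\kappa^*q$ for a colored edge and $y\kappa^*$ for a $\gamma$-edge, where
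$$\beta^*=\frac{x\,[16+(11x-5)R]}{8(1+x)},\qquad \kappa^*=\frac{8+(3+11x)R}{8(1+x)}.$$
Appendix A shows that $\beta^*\ge\beta$ and $\kappa^*\ge\max\{2+4x,\,1+6x\}$. This settles colored edges. For $\gamma$-edges, $y(1+6x)=2\pi(y)$ when $y\le\frac12$, and $y(2+4x)\ge2$ when $y\ge\frac12$. ∎

## 5 The Colorblind Pivot Algorithm

**Phase 2.** Repeat the following on the unclustered vertices until none remain. All values $x,y,q,t$ stay unchanged.

1. Choose a uniform pivot $w$. Sample $(S,c_S)$ with $w\in S$, with probability $\mu_{S,c_S}$. Independently sample $\tau\in[\frac14,\frac12]$ with density $1/(2\tau^2)$.
2. Call a colored edge $wv$ *forced* if $x_{wv}<\tau$, *blocked* if $y_{wv}<\tau$, and *free* otherwise. Select $v$ if $wv$ is forced, or if it is free and $v\in S$.
3. For each $\gamma$-edge $wv$, select $v$ independently with probability $\pi(y_{wv})$. Also select $w$.
4. Call a color $c$ *active* if $y^c_w>1-\tau$. At most one color is active. The *lead color* is the active color if there is one, and $c_S$ otherwise.
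5. Vertices selected through free edges get color $c_S$. All other selected vertices get the lead color. Selected vertices of equal color form one cluster.

A colored neighbor is selected with probability
$$p=p(y)=\min\{1,(2y-\tfrac12)_+\}.$$
Put $z=1-p$. By the definition of $\beta$,
$$\beta\ge\tfrac32z,\qquad\text{that is,}\qquad 1-\beta\le\tfrac32p-\tfrac12. \tag{2}$$

Call a colored edge *short* if $y>\frac12$, and *long* otherwise. For a short edge put $h=y-\frac12$, $\bar h=\min\{h,\frac14\}$ and $e=h-\bar h$. It is forced with probability $f=2\bar h/(1-2\bar h)$. Put $r=1-f$. For short edges,
$$p=\tfrac12+2\bar h,\quad \kappa=4-4h,\quad 2h\le f\le4\bar h,\quad xf=2\bar h-h\le h. \tag{3}$$
For long edges $\kappa=4$, and we set $f=\bar h=0$.

For an edge $j=wv$ of color $c$, let $a=y_j-q_j$ and define the event
$$O_j=\{1-a<\tau\}\ \cup\ \{a\ge\tau,\ v\in S,\ c_S=c\}.$$
On $O_j$, the lead color is $c$ and $v$ is selected with color $c$. Moreover,
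$$\Pr[O_j]=p(y_j-q_j)\ge p_j-2q_j. \tag{4}$$

The *gain* of an edge in a round is its budget minus its cost if an endpoint is selected, and $0$ otherwise.

Fix a triple. All quantities indexed by edge $i$ below refer to the round whose pivot is opposite to $i$, so that $j$ and $k$ are the edges at the pivot. Let $A_i,D_i,N_i$ be the probabilities that both, exactly one, or neither of the endpoints of $i$ are selected. Put $B_i=1-N_i$ and $P_i=p_j+p_k$.

**Lemma 5.1.** Let $j,k$ be colored, with $y_j\ge y_k$.

- (a) If $P_i\le1$, both endpoints are selected only when $j$ and $k$ are free. Then $A_i=gt$ for some $g\le\min\{1,4p_k\}$, namely $g=p_k/y_k$ (read as $0$ if $p_k=0$).
- (b) If $P_i>1$, then $N_i=r_j(t+1-y_j-y_k)$ and $A_i\le2t-N_i$.
- (c) Always $A_i\le t+\frac12(P_i-1)_+\le 2t$. If $j$ is short, then $A_i\le2B_it$.
- (d) $D_i\le2x_i$.

*Proof.* (a) We may assume $p_k>0$. Then $y_j+y_k\le1$, so $k$ is blocked whenever $j$ is not free. Edge $k$ is free with probability $p_k/y_k$, and $y_k>\frac14$.

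(b) Here $y_j+y_k-1\ge\frac12(P_i-1)>0$. So both edges are free whenever $j$ is not forced, which gives the formula. Hence $N_i+\frac12(P_i-1)\le t$. Now use $A_i=P_i-1+N_i$.

(c) The first claim follows from (a) and the proof of (b). The second is clear for $t\ge\frac12$. For $t\le\frac12$ it follows from (b) if $P_i>1$, and from $A_i\le t$ and $B_i\ge\frac12$ otherwise.

(d) The endpoint of $k$ is selected without that of $j$ only if both edges are free. By (1), this has probability at most $y_k-t\le x_i-(y_j-y_k)$. Finally, $D_i$ is twice this probability plus $p_j-p_k\le2(y_j-y_k)$. ∎

## 6 Triple-Based Analysis

Let $C_i=A_i-p_jp_k$ if $j$ and $k$ are both colored, and $C_i=0$ otherwise.

**Theorem 6.1.** Every triple satisfies $\sum_i\big(\mathbb E[\mathrm{gain}_i]-\frac32C_i\big)\ge0$.

Suppose first that all three edges are colored. Let $W_i$ be the probability that both endpoints of $i$ are selected but do not both get color $\varphi(i)$. Then
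$$\mathbb E[\mathrm{gain}_i]=A_i-W_i-(1-b_i)B_i.$$
Set aside a reserve $\sigma=p(1-2y)$ on long edges, and put $\sigma=0$ on short edges. Write $\beta^\circ=\beta-\sigma$ and $K_i=\kappa_iB_i$. The sum in Theorem 6.1 becomes
$$\underbrace{\sum_i\big[A_i-(1-\beta_i^\circ)B_i-\tfrac32C_i\big]}_{G}\ +\ \sum_i\big[K_iq_i+\sigma_iB_i-W_i\big].$$
We show that both parts are nonnegative.

### 6.1 The Colorblind Part

**Lemma 6.2.** $G\ge0$.

*Proof.* Order the edges so that $x_1\le x_2\le x_3$. For $\frac12\le x\le\frac34$ we have $\beta^\circ=3x^2+(x-\frac12)^2$. Together with the definition of $\beta$, this shows that every edge with $x>\frac14$ satisfies
$$\beta^\circ\ge\tfrac32z\qquad\text{and}\qquad\beta^\circ\ge\tfrac34(z+\tfrac12)^2-\tfrac1{120}. \tag{5}$$
The quantity $G$ is nondecreasing in each $\beta_i^\circ$. Expanding it in two ways gives
$$G=\sum_i\Big[\beta^\circ_i-2z_i+\tfrac32z_jz_k+(\tfrac12-\beta^\circ_i)N_i\Big]=\tfrac12\sum_i\Big[(\beta_i^\circ-\tfrac32z_i)P_i+(\beta^\circ_i-\tfrac12)D_i\Big]. \tag{6}$$

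*Case 1: $x_2\le\frac14$.* Then $G=\sum_i\beta_i-2z_3$, so we may assume $z_3>0$. Since $x_3\le x_1+x_2\le\frac12$, we have $\beta_1+\beta_2\ge\frac54x_3^2$. Hence $G\ge\frac{17}4x_3^2-4x_3+\frac{119}{120}>0$.

*Case 2: $x_1\le\frac14<x_2$.* Here $z_1=N_2=N_3=0$. Put $s=z_2+z_3-1$. Lemma 5.1(d) gives $N_1\ge\frac{1+s}2-x_1$. By (5) and (6), and then by minimizing over $s$,
$$G\ge\tfrac{13}{120}-\tfrac{x_1}2+\beta_1(\tfrac12+x_1)+\tfrac{1-\beta_1}2s+\tfrac34s^2\ge\tfrac1{40}-\tfrac{x_1}2+\beta_1\Big(\tfrac23+x_1-\tfrac{\beta_1}{12}\Big).$$
Using $\beta_1/12\le x_1/10$ and $x_1^3\ge x_1^2/5-x_1/100$, we get $G\ge0.025-0.456x_1+2.2x_1^2>0$.

*Case 3: $3x_1^2-\frac1{120}\ge\frac12$.* All $\beta^\circ_i\ge\frac12$, so the second form in (6) is nonnegative.

*Case 4: otherwise.* Now $x_1>\frac14$, edge 1 is short, and $a:=z_1<\frac13$.

We have $N_1\ge N_2\ge N_3$, even conditionally on $\tau$. Indeed, if edge 1 is forced, then $N_2=N_3=0$. If all edges are free, then $N_i=t+x_j+x_k-1$. If only edge 3 is blocked, then $N_1=x_2\ge N_2=x_1\ge N_3$. If edges 2 and 3 are blocked, then $N_1=1$ and $N_2=N_3=x_1$. Unconditionally, we also have $N_2\le a$.

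Lower each $\beta_i^\circ$ to the second bound in (5), and write that value as $\frac12+g_i$. Then $g_1<0$ and $g_1\le g_2\le g_3$, so
$$\sum_i g_iN_i\le(g_1+g_2)N_2+g_3N_3\le a\Big(\sum_i g_i\Big)_+.$$
With $Z=\sum_i z_i$, the first form in (6) gives
$$G\ge\tfrac34(Z-\tfrac56)^2+\tfrac1{60}-a\Big(\sum_i g_i\Big)_+.$$
We may assume $\sum_i g_i>0$. Put $s=Z-2a$. Since $\sum_i z_i^2\le s^2+2a^2$, we have $\sum_i g_i\le\frac34(s^2+2a^2+Z)-\frac{15}{16}$. Therefore
$$G\ge\tfrac34(1-a)s^2-\tfrac{5-9a}4s+\tfrac{43}{80}-\tfrac{25}{16}a+\tfrac32a^2-\tfrac32a^3.$$
The discriminant in $s$ is $-H(a)/40$, where $H(a)=2-27a+165a^2-360a^3+180a^4$. On $[0,\frac15]$ we have $H\ge2-27a+93a^2>0$. On $[\frac15,\frac13]$, $H$ is concave and $H(\frac13)=\frac29$. So $H>0$ throughout, and $G>0$. ∎

### 6.2 The Chromatic Part

We begin with bounds on a single mismatch probability.

**Lemma 6.3.** Let $c=\varphi(i)$.

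- (a) If $y_j\ge y_k$ and $\varphi(k)=c$, then $W_i\le p_k-p(y_k-q_k)\le2q_k$.
- (b) If also $\varphi(j)=c$, then $W_i\le(1-\frac\Delta2)q_j+(1+\Delta)q_k$, where $\Delta=f_j-f_k$.
- (c) Let $j$ be short with $\varphi(j)=c$, and let $k$ have any color and length. Put
$$\xi=\min\{\bar h_j,\bar h_k\},\quad f_*=\min\{f_j,f_k\},\quad F=x_j(f_j-f_*),\quad \ell=1-f_*+\frac{f_*}{h_j+\xi}.$$
Then $W_i\le F+\ell q_j$. Moreover,
$$\ell\le\kappa_j(\tfrac12+2\xi),\qquad \ell+\frac F{h_j+\xi}=\frac{2(\bar h_j+\xi)}{h_j+\xi}\le2-\tfrac83e_j. \tag{7}$$

*Proof.* (a) There is no mismatch on $O_k$: either both edges are forced and $c$ is active, or both $c_S$ and the lead color equal $c$. Apply (4).

(b) A mismatch on $O_j$ requires that $j$ is forced, $k$ is free, $S$ contains the endpoint of $k$, and $c_S\ne c$. Hence $W_i\le2q_j+\Delta q_k$. Average this bound with (a), giving it weight $(2-\Delta)/4$.

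(c) If $y_k\ge y_j$, then $F=0$ and $\ell=\min\{2,1/(y_j-\frac14)\}$, and the bound follows from (a). Otherwise condition on $\tau$, and put $a=y_j-q_j$.

- If $j$ is not forced, a mismatch has probability at most $q_j$.
- If only $j$ is forced, it has probability at most $1-a=x_j+q_j$. When no other color is active, this is because a mismatch needs $c_S\neq c$. When another color is active, $a<\tau$, and the endpoint of $k$ is selected with probability at most $y_k\le1-\tau<1-a$.
- If both are forced, that is, if $\tau>\frac12-\xi$, a mismatch requires $O_j$ to fail.

The probability that $\tau>\frac12-\xi$ and $O_j$ fails is $0$ for $a\ge\frac12+\xi$, is $f_*$ for $a\le\frac12-\xi$, and is affine in between by (4). It is thus at most $f_*q_j/(h_j+\xi)$. Adding the three contributions gives $F+\ell q_j$.

The first inequality of (7) is clear if $\xi=0$. Otherwise its left side is convex and its right side is affine in $h_j\in[\xi,\frac12]$. At the two endpoints it reads $2\le2+6\xi-8\xi^2$ and $1+\xi/(\frac12+\xi)\le1+4\xi$, and both hold.

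The identity in (7) follows from $x_jf_j=2\bar h_j-h_j$ and $(\frac12-\xi)f_*=\xi$. The resulting ratio is at most $1/(\frac12+e_j)\le2-\frac83e_j$. ∎

**Lemma 6.4.** $\sum_iW_i\le\sum_i(K_iq_i+\sigma_iB_i)$.

*Proof.* Except in Case 5, order the edges so that $y_1\ge y_2\ge y_3$.

**Case 1: no short edge.** By Lemma 5.1(a) and (1), $W_i=g(t-t^{\varphi(i)})\le4B_iq_i=K_iq_i$.

**Case 2: exactly one short edge.** Again $W_1=g(t-t^{\varphi(1)})$, with $g=p_3/y_3$. Also $K_1\ge\kappa_1gy_3$. If $p_3>0$, then
$$W_1-K_1q_1\le p_3(1-\kappa_1y_3)_+\le p_3\,p_1(1-2y_3)\le\sigma_3B_3.$$
For the middle step, check the endpoints $y_3=\frac14$ and $y_3=\frac12$. If $p_3=0$, then $W_1=0$. It remains to show $W_2+W_3\le K_2q_2+K_3q_3$.

If edges 2 and 3 have the same color, this follows from Lemma 6.3(a), since $K_2,K_3\ge4p_1\ge2$.

Otherwise $q_2+q_3\ge t$. It suffices to prove $A_2+A_3\le4B_2t$ without using the order of edges 2 and 3, since the same bound with $B_3$ then follows. By Lemma 5.1(c), $A_2,A_3\le t+\min\{t,\bar h_1\}$, so we may assume $t>0$.

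- If $t\ge\frac14$, then $4B_2t\ge4p_1t\ge2t+2\bar h_1$.
- If $t<\frac14$ and $P_2>1$, then $A_2+A_3\le4t-N_2\le4tB_2$.
- If $t<\frac14$ and $P_2\le1$, then $A_2=gt$ and $4B_2=4(p_1+p_3-gt)\ge2+8\bar h_1+g-4t$. So we need $1+8\bar h_1-4t\ge\min\{1,\bar h_1/t\}$. This holds at $\bar h_1=0$ and for $\bar h_1\ge t$, and hence in between.

In the remaining cases at least two edges are short, so $t>0$. Whenever edges 1 and 2 are short with $h_1\ge h_2$, write
$$d=h_1+h_2\le t,\qquad U=\kappa_1p_2+\kappa_2p_1\le K_1+K_2.$$
We will use that
$$U=4+6d-16h_1h_2\ge4+4d\qquad\text{if } h_1\le\tfrac14. \tag{8}$$

**Case 3: one color.** By Lemma 6.3(b),
$$\sum_iW_i\le(2-f_1+f_2)q_1+(2+f_1-f_2)q_2+(2+2f_1-2f_3)q_3.$$
By (3), $K_1\ge(2-f_1)(1+f_2)$, and $K_i\ge(2-f_i)(1+f_1)$ for $i=2,3$. These dominate the three coefficients.

**Case 4: three colors.** By (1), $\sum_i K_iq_i\ge t\min_{i\ne j}(K_i+K_j)$. We show that $t(K_i+K_j)\ge A_1+A_2+A_3$ for all $i\ne j$.

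If $t\ge\frac12$, the left side is at least $(8-4d)\max\{d,\frac12\}\,p_2\ge3p_2$, while every $A_i\le p_2$.

Let $t<\frac12$. By Lemma 5.1(c), $A_i\le2B_it$, $A_j\le 2B_jt$, and
$$A_k/t\le1+(\bar h_1+h_2)/d\le2-2e_1.$$
Also $(\kappa_i-2)B_i+(\kappa_j-2)B_j\ge U-2p_1-2p_2$. If $e_1=0$, this is at least $2$ by (8). Otherwise it equals $\frac52-2e_1-2h_2-8e_1h_2$, which is at least $2-2e_1$ because $h_2\le\frac14-e_1$.

**Case 5: two colors.** Renumber so that edges 1 and 2 share a color and $y_1\ge y_2$. Then edge 1 is short. We choose bounds
$$W_2\le F_1+\ell_1q_1,\qquad W_1\le F_2+\ell_2q_2$$
as follows. For a short edge $j\in\{1,2\}$, take $F_j,\ell_j,\xi_j$ from Lemma 6.3(c) with $k=3$. If edge 2 is long, then edge 3 is short and $h_1+h_3\le t\le\frac12$, and we distinguish two situations.

- If $h_3\ge h_1$, take $(F_2,\ell_2)=(0,2)$ from Lemma 6.3(a). Here $F_1=0$.
- If $h_3<h_1$, take $(F_2,\ell_2)=(f_3/2,1)$. This is valid because a mismatch has conditional probability at most $y_2\le\frac12$ when edge 3 is forced, and at most $q_2$ otherwise. Here $F_1+F_2\le h_1+h_1f_3\le h_1+x_3f_3\le t$.

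In every situation, $\ell_j\le K_j$ (by (7) when $j$ is short) and $F:=F_1+F_2\le t$.

Let $\omega$ be the probability that edges 1 and 2 are both free, and put $s=t^{\varphi(3)}$. Then $W_3\le A_3-\omega s$. By (1), $q_3\ge t-s$ and $q_1,q_2\ge s$. Hence
$$\sum_i(K_iq_i-W_i)\ge K_3(t-s)+(K_1+K_2-\ell_1-\ell_2+\omega)s-A_3-F.$$
The right side is affine in $s\in[0,t]$, so we check the two endpoints.

At $s=0$, we have $A_3\le2B_3t$, which suffices if $F=0$. If $F>0$, then either edge 3 is long or $h_3<\min\{h_1,\frac14\}$. In both cases $(\kappa_3-2)B_3\ge(2-4\bar h_3)(\frac12+2\bar h_3)\ge1$. So $K_3t\ge A_3+F$.

At $s=t$, put $M=A_3-\omega t$ and $\Lambda_j=\ell_j+F_j/t$. We must prove
$$K_1+K_2-\Lambda_1-\Lambda_2\ge M/t. \tag{9}$$

*(i) Edge 2 is long.* Here $M\le f_1/2\le2\bar h_1$, $\ell_1\le K_1$ and $\ell_2+F/t\le2$. So it suffices to show $(K_2-2)t\ge2\bar h_1$. If $t\ge\frac14$, use $K_2\ge4p_1$. If $t<\frac14$, use $N_2\le t-h_1$, which gives
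$$(K_2-2)t-2h_1\ge(t-h_1)(2-4t)\ge0.$$

From now on edges 1 and 2 are short. Then $\omega=r_1$. Lemma 5.1(b) gives $M=(1+f_1)d$ if $h_1\le\frac14$, and $M=p_2$ otherwise.

*(ii) Edge 3 is long.* Then $\ell_1=\ell_2=1$ and $F=x_1f_1+x_2f_2\le d$. It suffices to show $U\ge2+(M+F)/d$.

- If $h_1\le\frac14$, the right side is $4+f_1\le4+4d$, and (8) applies.
- If $h_2\le\frac14<h_1$, the right side is at most $5=2p_2+\kappa_2\le U$.
- If $h_2>\frac14$, the claim reads $8-4d\ge1+2/d$, which holds on $[\frac12,1]$.

*(iii) All edges are short and $t\ge\frac12$.* Since $t\ge h_j+\xi_j$, (7) gives $\Lambda_j\le2-\frac83e_j$. Using only $t\ge\max\{d,\frac12\}$, we show
$$U-4+\tfrac83(e_1+e_2)\ge M/t. \tag{10}$$

- If $h_1\le\frac14$, the left side is at least $4d\ge M/t$.
- If $h_2\le\frac14<h_1$, then $U=(3-4e_1)(1-z_2)+3+2z_2$, so the left side is at least $2-z_2-\frac43e_1$. This is the average of $2-2z_2$ and $2-\frac83e_1$. Each of these bounds $p_2/t$, the latter because $p_2/d\le1/(\frac12+e_1)$.
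- If $h_2>\frac14$, put $E=e_1+e_2\le\frac12$. The left side is $2-\frac43E\ge1/(\frac12+E)\ge M/t$.

*(iv) All edges are short and $d\le t<\frac12$.* Then $h_2<\frac14$. Put $\xi=\xi_2=\min\{h_2,h_3\}$. By Lemma 5.1(b) and $\Lambda_1\le2-\frac83e_1$, the left side of (9) minus its right side is at least
$$\Psi(t)=\kappa_1\big[1-r_2(t-h_2-\xi)\big]+\kappa_2\big[1-r_1(t-h_1-\xi)\big]-2+\tfrac83e_1-\ell_2-\frac{F_2+M}t.$$
This function is concave in $t$. At $t=\frac12$ the brackets are at least $p_2$ and $p_1$, so $\Psi(\frac12)\ge0$ by (7) and (10).

To evaluate it at $t=d$, put $\rho_j=h_j-\xi$. We have $F_2=\rho_2/(1-2\xi)\ge\rho_2$ and $(h_2+\xi)d\le h_2$. So (7) yields
$$\ell_2+\frac{F_2}d=2-\frac{F_2\rho_1}{(h_2+\xi)d}\le2-\frac{\rho_1\rho_2}{h_2}.$$
Also $M/d\le2-r_1-4e_1$. Therefore
$$\Psi(d)\ge(1-4\bar h_1)+r_1(1-\kappa_2\rho_2)+(1-4h_2)-r_2\kappa_1\rho_1+\frac{\rho_1\rho_2}{h_2}.$$
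The first two terms are nonnegative, and $1-4h_2=r_2(1-2h_2)$. So $\Psi(d)$ is at least $r_2$ times
$$1-2h_2-\kappa_1\rho_1+\frac{\rho_1\rho_2}{h_2}=(1-2\rho_1)(1-2h_1)-\rho_2\Big(2-\frac{\rho_1}{h_2}\Big)\ge2h_2(1-2\rho_1)-(2h_2-\rho_1)_+.$$
The last expression is nonnegative because $4h_2\le1$ and $\rho_1\le\frac12$. This proves (9). ∎

### 6.3 Triples with Dissimilar Edges

*Three $\gamma$-edges.* Since $B_i\ge(\pi_j+\pi_k)/2$, the total gain is at least $\sum_i[\pi_i(\pi_j+\pi_k)-\pi_j\pi_k]\ge0$.

*Two $\gamma$-edges, say 2 and 3.* By (2), edge 1 gains at least $-p_1(\pi_2+\pi_3)$. The other two gain at least $p_1(2\pi_2-\pi_3)$ and $p_1(2\pi_3-\pi_2)$. These bounds sum to $0$.

*One $\gamma$-edge, say 3.* Write
$$A=A_3,\quad P=p_1+p_2,\quad m=p_1p_2,\quad\delta=(P-1)_+,\quad s=A-\delta/2.$$
By Lemma 5.1(c) and $\delta\le A\le P/2$, we have $\delta/2\le s\le\min\{t,P/2,\frac12\}$.

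Let $\Gamma$ be the sum, over $i=1,2$, of $\kappa_iq_iB_i$ and the probability that edge $i$ is placed in a cluster of its color. Note that $\kappa_iB_i\ge2\pi_3$. If the two colors agree, (4) gives $\Gamma\ge\pi_3P$. If they differ, then $q_1+q_2\ge t$, so $\Gamma\ge2\pi_3t$. In both cases $\Gamma\ge2\pi_3s$.

Edge 3 gains at least $2\pi_3(P-A)-A$. Also $B_1=p_2+\pi_3z_2$ and $B_2=p_1+\pi_3z_1$. Using (2) and then $\pi_3\ge\pi(s)$, the sum in Theorem 6.1 is at least
$$J(s)=\pi(s)(1-\delta+3m)-\tfrac52s-\tfrac54\delta+\tfrac P2-\tfrac32m.$$

If $P\le1$, then $P\ge3m$, $m\ge s^2$ and $\pi(s)\ge2s$. So $J(s)\ge s(1-3s+6s^2)\ge0$.

If $P>1$, then $m=\delta+z_1z_2$, and $J$ is concave on $[\delta/2,\frac12]$. At the right endpoint, $J(\frac12)\ge(1-\delta)/4$. At the left endpoint,
$$J(\delta/2)=(1-\delta)\big(\tfrac12-\tfrac54\delta+\tfrac32\delta^2\big)+\big(3\pi(\delta/2)-\tfrac32\big)z_1z_2.$$
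We have $\pi(\delta/2)\ge\delta$ and $z_1z_2\le(1-\delta)/4$. For $\delta\ge\frac12$, both terms are nonnegative. For $\delta\le\frac12$, their sum is at least $(1-\delta)(\frac18-\frac12\delta+\frac32\delta^2)\ge0$.

This completes the proof of Theorem 6.1. ∎

## 7 Proof of the Main Theorem

**Unweighted instances.** For a pivot $w$, let $X_{wv}$ indicate that $wv$ is colored and $v$ is selected. We first check that edges at the pivot satisfy
$$\mathbb E[\mathrm{gain}_{wv}]\ge\tfrac34\operatorname{Var}X_{wv}. \tag{11}$$
A $\gamma$-edge gains at least $\pi\ge0$. A colored edge gains at least $p-2q-1+b\ge\beta-z$, by (4). This settles the case $z=0$. Otherwise (5) gives
$$\beta-z-\tfrac34pz\ge\tfrac32z^2-z+\tfrac{43}{240}>0.$$

The quantities $C_i$ are the covariances of the indicators $X_{wv}$. Summing Theorem 6.1 over triples and (11) over ordered pairs gives
$$\sum_w\mathbb E[\text{total gain}\mid\text{pivot }w]\ \ge\ \tfrac34\sum_w\operatorname{Var}\Big(\sum_vX_{wv}\Big)\ \ge\ 0.$$
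So in each round, the expected cost is at most the expected budget of the edges decided. Phase 2 therefore costs, in expectation, at most the budget left by Phase 1. Lemma 4.1 gives the ratio $11/8$.

Phase 1 has at most $\lambda|V|$ arrivals in expectation, and Phase 2 has at most $|V|$ rounds.

**Weighted instances.** Give each edge its expected budget, so that Lemma 4.1 holds by linearity. Before each round of Phase 2, draw fresh independent labels and run the round on them. The outcome of a round is independent of the labels of edges that avoid the pivot. Hence Theorem 6.1 holds after averaging over labels, and only (11) needs a new argument.

Let $g$ be the weight of $\gamma$ on $wv$. Then
$$\operatorname{Var}X_{wv}=(1-g)^2pz+g(1-g)p.$$
Evaluate the gain using a second, independent label. The cases where both labels are colors, or both are $\gamma$, are as above, because the algorithm never reads which color an edge has.

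Each of the two mixed cases has probability $g(1-g)$. By (2) and (4), their gains sum to at least
$$(\pi p+\tfrac12-\tfrac32p)+(2\pi-p).$$
This exceeds $\frac34p$, since $\pi=1$ for $y\ge\frac12$ and $\pi\ge2p$ otherwise. So (11) holds, and Theorem 1.1 follows. ∎

## 8 Discussion and Open Problems

The one-color instances of Cao et al. [7] show that the gap of the chromatic cluster LP is at least $4/3$ for every $L$. Theorem 1.1 thus determines this gap to within $1/24$. We do not know whether it equals $4/3$, as it does for one color [4].

In our analysis, a longer first phase raises the overlap budget $\kappa$ but lowers the budget of short edges. A smaller ratio may require treating the two parts of Section 6 jointly. Our results do not bound the gap of the metric LP studied in [16].

## Appendix A: The Budget Inequalities

Each inequality needed in Lemma 4.1 is multiplied by $8(1+x)$, and $R(x)=e^{1.075(1+x)}$ is replaced by the bound shown below. The last column is a lower bound on the resulting difference of the two sides. Each entry there is a quadratic with positive leading coefficient and negative discriminant.

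| Claim | Range of $x$ | Bound used | Difference is at least |
|---|---|---|---|
| $\kappa^*\ge2+4x$ | $[0,1]$ | $R\ge2.8516+3.905x$ | $0.5548-4.9174x+10.955x^2$ |
| $\kappa^*\ge1+6x$ | $[0,1]$ | $R\ge1.53+6.68x$ | $4.59-19.13x+25.48x^2$ |
| $\beta^*/x\ge\frac52x+\frac1{10}$ | $(0,\frac15]$ | $R\le2.93+3.515x$ | $0.55-6.145x+18.665x^2$ |
| $\beta^*/x\ge\frac52x+\frac1{10}$ | $[\frac15,\frac14]$ | $R\le2.829+4.02x$ | $1.055-9.781x+24.22x^2$ |
| $\beta^*\ge3x^2-\frac1{120}$ | $[\frac14,\frac5{11}]$ | $R\le4.193+4.507v+2.6v^2$, with $v=x-\frac13$ | $0.0031-0.153\lvert v\rvert+4.8v^2$ |
| $\beta^*\ge3x-\frac34$ | $[\frac14,\frac12]$ | $(11x-5)R\ge4.77(11x-5)-0.02$ | $6-25.87x+28.47x^2$ |
| $\beta^*\ge4x-\frac54$ | $[\frac12,1]$ | $R\ge5+5v$, with $v=x-\frac12$ | $0.25-6.75v+53v^2$ |

The bounds on $R$ are justified as follows.

- Rows 1, 2 and 7 follow from the tangents to the convex function $R$ at $0.2$, $0.7$ and $0.5$. The values there are $3.63278\ldots$, $6.2183\ldots$ and $5.015\ldots$.
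- Rows 3 and 4 follow from chords, using also $R(0)<2.93$ and $R(\frac14)<3.834$.
- Row 5 uses $R(\frac13)=4.19265\ldots$ and $e^s\le1+s+0.53s^2$ for $s\le0.14$. The difference is $0.00311\ldots-0.1527\ldots v+7.48\ldots v^2+31.64\ldots v^3+28.6v^4$, and $v\ge-\frac1{12}$ gives the table entry.
- Row 6 uses $(11x-5)R(x)\ge(11x-5)R(\frac5{11})$ and $R(\frac5{11})=4.776\ldots$.

Finally, $\beta^*(0)=\beta(0)=0$. On $[\frac5{11},\frac12]$ we have $3x^2-\frac1{120}\le3x-\frac34$, so row 6 covers that range. ∎
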